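# On the Cost of Repeated Randomization in Fair Classification and Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization makes exactly fair classifiers more accurate, and it yields fair representations that lose no accuracy at all. These guarantees concern a single random draw per individual. In this paper, we ask what survives when the same individual can be submitted $k$ times and every decision based on the $k$ outputs must be fair.

For two groups, we give an exact combinatorial criterion for the existence of a non-constant classifier with this property. On a population with coprime group sizes $n<m$, one exists if and only if $k<2n$. We determine the optimal loss on every such population up to an additive $(5+\ln m)/(2n)$: unless a constant classifier does better, the threshold of the optimal fair classifier is replaced by half a cosine wave of width $k/(2n)$.

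For any number of groups, and for Demographic Parity, Equal Opportunity and Predictive Equality, we show that the worst-case accuracy cost is $\Theta(\min\{1,\varepsilon k\})$. Here $\varepsilon$ is the largest mass of a feature vector within its group, and $k$ and $1/\varepsilon$ exceed an absolute constant. A single representation attains this bound for all cost-sensitive losses. If a disparity $\delta\le\varepsilon^4$ is tolerated, the cost is $\Theta(\min\{1,\varepsilon k,\varepsilon\sqrt{k\ln(1/\delta)}\})$.

## 1 Introduction

Automated decisions about loans, jobs and admissions are often required to treat demographic groups alike. Common requirements are Demographic Parity (DP), Equal Opportunity (EO) and Predictive Equality (PE). In fair classification, the decision maker enforces such a requirement directly. In fair representation, a regulator transforms the data so that even an adversarial user cannot violate it.

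Agarwal and Deshpande [2] showed that randomization helps in both problems. The optimal fair classifier accepts the same top fraction of each group, and tosses a coin for individuals at the boundary. The same idea gives a randomized representation on which every classifier is fair, and on which the optimal fair classifier can still be expressed.

However, a randomized map can be run again. A rejected applicant may reapply, and a data user may submit a record twice. Fairness of each run does not make the combined outcome fair. We show that two draws of the DP-fair representation of [2] can suffice to accept a third of one group and nobody from the other, however large the groups are.

One remedy is to store or hash the randomness used for each individual. This requires a persistent identity beyond the features, which an anonymous or stateless service does not have. We study the alternative of making the map itself withstand $k$ draws, and determine how much accuracy this costs.

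**Roadmap of the paper.** Sections 1.1 and 1.2 describe our results and earlier work, and Section 2 states the problems. Section 3 characterizes the classifiers that stay fair for $k$ draws. Section 4 constructs representations that stay fair for $k$ draws and proves a matching lower bound. Section 5 lists open questions.

### 1.1 Our Results

We call a randomized map *$k$-fair* if $k$ independent draws on the same individual together form a fair representation.

- **Existence (Theorem 1).** Suppose that the feature vectors of two groups are admitted one at a time, and that a group leads when a larger fraction of it has been admitted. A non-constant $k$-fair classifier exists if and only if some order of admission produces an intermediate tie or $k$ changes of lead.

- **The optimal classifier (Theorem 2).** The $k$-fair classifiers generally form a non-convex set. Nevertheless, on a population with coprime group sizes $n<m$, a one-dimensional convex problem gives the optimal loss up to an additive $(5+\ln m)/(2n)$. For $k<2n$, the worst-case cost is $(0.1323\ldots)\,k/n+O(\ln m/n)$. At $k=2n$, it jumps to about $1/2$.

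- **The cost of representation (Theorems 3 and 4).** For DP, EO and PE and any number of groups, there is a $k$-fair representation of cost at most $48k\varepsilon$ for all cost-sensitive losses at once. This is tight up to a constant factor. We also obtain the tight bound when a disparity $\delta\le\varepsilon^4$ is allowed. The number of draws that can be supported is then of order $\max\{1/\varepsilon,\ 1/(\varepsilon^2\ln(1/\delta))\}$.

### 1.2 Related Work

Optimal fair classifiers have been characterized by Hardt et al. [11], Zeng et al. [18], Agarwal and Deshpande [2] and Xian et al. [17], among others. He et al. [12] and Strack and Yang [14] characterize the most informative signals that are independent of a protected attribute, using quantile constructions related to that of [2]. These results constrain one draw of the map, which is our case $k=1$.

The closest work on repeated use is that of Dwork and Ilvento [7]; see also Bower et al. [5]. Dwork and Ilvento show that logical combinations of fair classifiers can be unfair, and give sufficient conditions for fair composition. Cotter et al. [6] discuss the drawbacks of repeating a stochastic classifier and derandomize it approximately. Erlingsson et al. [10] store randomness to protect repeated private reports. To our knowledge, the best accuracy compatible with fairness of every function of $k$ draws has not been determined before.

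For classifiers, $k$-fairness means that $k$ moments of the acceptance probability agree across groups. Its limit as $k\to\infty$ is statistical parity for real-valued scores [1]. Aswani and Olfat [3] use a hierarchy of moment constraints as a tractable substitute for independence. Vinayak et al. [16] estimate a distribution of coin biases from $k$ tosses per coin, and their two regimes parallel ours. Our problem differs in that the masses of the atoms are prescribed and we may choose only their positions.

Several of our lemmas adapt known ideas, and we prove each in the form we need.

- Lemma 3.2 is a step-function version of the Sturm–Hurwitz theorem and of its converse, due to Tabachnikov [15].
- Lemma 3.5 counts sign changes through the argument of an analytic function, following Logan [13] and Eremenko and Novikov [9].
- Lemma 4.1 uses the method of Bondarenko et al. [4], which Ehler et al. [8] extended to prescribed weights.
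- Lemma 4.2 is a variant of [16, Lemma 4.4].

## 2 Problem Formulation

### 2.1 Setup

Let $\mathcal P$ be a distribution of $(X,Z,Y)$, where the features $X$ and the group $Z$ take finitely many values and $Y\in\{0,1\}$. A *cell* is a pair $c=(x,z)$ of positive probability, and its *score* is $\Pr[Y=1\mid c]$. We do not merge cells of equal score.

A classifier $f$ assigns to each cell an acceptance probability in $[0,1]$. Its loss $\mathcal L(f)$ is its probability of error. A *cost-sensitive loss* weights the two kinds of error by numbers in $[0,1]$.

The *mass* of a cell $c$ of group $z$ depends on the fairness notion:

$$w_z(c)=\begin{cases}\Pr[c\mid Z=z]&\text{for DP},\\ \Pr[c\mid Y=0,Z=z]&\text{for PE},\\ \Pr[c\mid Y=1,Z=z]&\text{for EO}.\end{cases}$$

We assume that the conditioning events have positive probability. We write $\mathbb E_z$ for expectation under $w_z$, and $\varepsilon$ for the largest mass of a cell. A classifier is *fair* if $\mathbb E_z f$ does not depend on $z$.

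In each group, sort the cells by decreasing score and lay them along $[0,1]$ as consecutive closed intervals of lengths $w_z(c)$. The *quantile* of an individual is a uniformly random point in the interval of its cell. The *mass-threshold classifier* $T_r$ accepts when the quantile is at most $r$. Cells of mass zero have score $1$ under PE and score $0$ under EO, and $T_r$ always accepts the former and rejects the latter.

For each notion and each cost-sensitive loss, some $T_r$ is an optimal fair classifier [2]. Indeed, once the common rate is fixed, it is best to accept the highest scores first in every group.

### 2.2 Repeated Fair Classification Problem

**Definition 2.1 ($k$-Fairness).** Let $R$ assign to each cell a distribution $R(c)$ on a finite set. The law of $k$ draws in group $z$ is
$$Q_z=\sum_c w_z(c)\,R(c)^{\otimes k}.$$
We call $R$ *$(k,\delta)$-fair* if $|Q_z(E)-Q_{z'}(E)|\le\delta$ for all events $E$ and all groups $z,z'$. We call it *$k$-fair* if this holds with $\delta=0$.

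A classifier is the case of two outputs. The polynomials $t^j(1-t)^{k-j}$ span all polynomials of degree at most $k$, which gives the following.

**Observation 2.2.** A classifier $f$ is $k$-fair if and only if $\mathbb E_z\,q(f)$ is independent of $z$ for every polynomial $q$ of degree at most $k$.

**Problem 2.3.** What is the most accurate $k$-fair classifier?

**Example 2.4.** In the motivating example of [2], group $A$ has one cell and group $D$ has two cells of equal mass. The optimal fair classifier accepts the cell of $A$ with probability $1/2$, and accepts exactly one cell of $D$. If rejected applicants may try once more, the acceptance rates become $3/4$ and $1/2$.

### 2.3 Repeated Fair Representation Problem

The *cost* of a classifier is its loss minus that of the optimal fair classifier. The cost of a representation $R$ is the least cost of a classifier $g\circ R$, where $g$ acts on one draw. Thus accuracy is guaranteed to an ordinary user, while fairness is guaranteed against a user who takes $k$ draws. If $R$ is $(k,\delta)$-fair, then so is every $g\circ R$.

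**Problem 2.5.** How small can the cost of a $(k,\delta)$-fair representation be?

**Example 2.6.** Let groups $A$ and $D$ have $n$ and $n+1$ equally likely cells, with distinct scores. The zero-cost representation of [2] cuts $[0,1]$ at the cell boundaries of both groups, and reports the piece that contains the quantile. Two different pieces cannot share both a cell of $A$ and a cell of $D$.

Consider a user who takes two draws, and accepts if they differ and share a cell of $A$. This user accepts nobody from $D$. The $i$-th cell of $A$ is cut in the proportions $\frac{i}{n+1}$ and $1-\frac{i}{n+1}$, so the acceptance rate in $A$ is
$$\frac1n\sum_{i=1}^n\frac{2i(n+1-i)}{(n+1)^2}=\frac{n+2}{3(n+1)}>\frac13 .$$

## 3 Characterizing the $k$-Fair Classifier of Maximum Accuracy

In this section, the notion is DP and there are two groups, $A$ and $D$. We first introduce some notation.

**Definition 3.1 (Lead).** The *lead* of a set $S$ of cells is $w_A(S)-w_D(S)$. The set is *proper* if it is non-empty and omits some cell.

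Given a classifier $f$ and $\theta\in(0,\pi)$, put
$$S_\theta=\{c: f(c)>\cos^2(\theta/2)\},\qquad r_z(\theta)=w_z(S_\theta),\qquad G=r_A-r_D .$$
The sets $S_\theta$ grow with $\theta$. We ignore the finitely many $\theta$ at which they change. Let $\langle\cdot\rangle$ denote the average over $\theta$ with density $\frac12\sin\theta$. Under this density $\cos^2(\theta/2)$ is uniform on $[0,1]$, so $f=\langle\mathbf 1_{S_\theta}\rangle$.

Let $q_l$ be the polynomial of degree $l$ with $q_l(\cos^2(\theta/2))=\cos l\theta$. A cell with $f(c)=\cos^2(\phi/2)$ lies in $S_\theta$ exactly when $\theta>\phi$. Therefore
$$\mathbb E_Aq_l(f)-\mathbb E_Dq_l(f)=l\int_0^\pi G(\theta)\sin l\theta\,d\theta .$$
By Observation 2.2, $f$ is $k$-fair if and only if
$$\int_0^\pi G(\theta)\sin l\theta\,d\theta=0\qquad(l=1,\dots,k).\tag{1}$$

Call $f$ *normalized* if its minimum is $0$ and its maximum is $1$. Every $S_\theta$ is then proper. By Observation 2.2, normalizing a non-constant classifier by an affine map preserves $k$-fairness.

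### 3.1 Characterizing When a Non-Constant $k$-Fair Classifier Exists

**Theorem 1.** *A non-constant $k$-fair classifier exists if and only if some proper set has lead zero, or there are sets $S^0\subset S^1\subset\dots\subset S^k$ whose leads are non-zero and alternate in sign.*

*Proof.* We begin with a lemma about step functions.

**Lemma 3.2.**

*(a) A nowhere-zero step function that satisfies (1) changes sign at least $k$ times.*

*(b) Let $h_0,\dots,h_k$ be non-zero and alternate in sign. There are $0=\theta_0<\theta_1<\dots<\theta_{k+1}=\pi$ such that the function equal to $h_j$ on $(\theta_j,\theta_{j+1})$ satisfies (1).*

*Proof.* The span of $\sin\theta,\dots,\sin k\theta$ consists of the functions $p(\cos\theta)\sin\theta$ with $\deg p<k$. If $G$ has fewer than $k$ sign changes, one such function has the sign of $G$ almost everywhere. This contradicts (1) and proves (a).

For (b), assume $h_0>0$, and consider the alternating heights $h_j^s=(1-s)(-1)^j+sh_j$. Let $I$ be the set of $s\in[0,1]$ for which a solution exists. We have $0\in I$, because the sine series of $\operatorname{sign}\sin((k+1)\theta)$ contains only multiples of $k+1$.

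The Jacobian of (1) with respect to $\theta_1,\dots,\theta_k$ has entries $(h^s_{j-1}-h^s_j)\sin l\theta_j$. It is invertible, because a non-zero polynomial of degree less than $k$ cannot have $k$ roots. So $I$ is open by the implicit function theorem.

Given $s_i\to s$ with $s_i\in I$, a subsequence of the solutions converges, and the limiting step function satisfies (1). By (a), none of its $k+1$ intervals has collapsed. So $I$ is closed, and hence $1\in I$. ∎

If a proper set has lead zero, its indicator is $k$-fair. Given instead an alternating chain, apply Lemma 3.2(b) to its leads and define
$$f=1\text{ on }S^0,\qquad f=\cos^2(\theta_j/2)\text{ on }S^j\setminus S^{j-1},\qquad f=0\text{ outside }S^k.\tag{2}$$
Then $S_\theta=S^j$ on $(\theta_j,\theta_{j+1})$, so $f$ is non-constant and satisfies (1).

Conversely, let $f$ be normalized and $k$-fair. If no proper set has lead zero, then $G$ is nowhere zero. Lemma 3.2(a) now gives the required chain among the sets $S_\theta$. ∎

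When the criterion fails, a $k$-fair representation must have the same output distribution on every cell, and so carries no information.

### 3.2 Characterizing the Optimal $k$-Fair Classifier on a Finite Population

**Definition 3.3 (Population).** A *population with group sizes $n$ and $m$* is a distribution in which $A$ has $n$ cells of mass $1/n$ and $D$ has $m$ cells of mass $1/m$. The scores and the group probabilities are arbitrary.

Let $\Lambda_z(r)$ be the probability that $Z=z$ and $T_r$ errs. Since scores decrease with the quantile, $\Lambda_z$ is convex and piecewise linear, with Lipschitz constant at most $\Pr[Z=z]$. Hence $\Lambda(r)=\Lambda_A(r)+\Lambda_D(r)=\mathcal L(T_r)$ is convex and $1$-Lipschitz.

**Definition 3.4 (Cosine Threshold).** Let $0<M\le1$ and $0\le r\le1-M$. The *cosine threshold* $\varphi_{r,M}$ accepts quantile $u$ with probability
$$\varphi_{r,M}(u)=\begin{cases}1&u\le r,\\ \cos^2\dfrac{\pi(u-r)}{2M}&r\le u\le r+M,\\ 0&u\ge r+M.\end{cases}$$

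It is the mixture $\langle T_{r+M\theta/\pi}\rangle$, so its loss is
$$\Lambda_M(r)=\langle\Lambda(r+M\theta/\pi)\rangle .$$
This is a convex function of $r$. We can now answer Problem 2.3 for coprime group sizes, where no proper set has lead zero.

**Theorem 2.** *Consider a population with coprime group sizes $n<m$. If $k\ge2n$, every $k$-fair classifier is constant. If $1\le k<2n$, put*
$$M=\frac{k}{2n},\qquad\Delta=\frac{5+\ln m}{2n}.$$

*(a) For every $r\in[0,1-M]$, there is a non-constant $k$-fair classifier that, as a function of the quantile in each group, is within $\Delta$ of $\varphi_{r,M}$ in $L^1[0,1]$.*

*(b) The least loss of a $k$-fair classifier is within $\Delta$ of*
$$\min\Big\{\Lambda(0),\ \Lambda(1),\ \min_{0\le r\le1-M}\Lambda_M(r)\Big\}.\tag{3}$$

*Proof.* Let $\sigma(\theta)$ be the number of sign changes of $G$ in $(0,\theta)$. Lemma 3.5 shows that $k$-fairness forces sign changes at rate $k/\pi$ throughout $(0,\pi)$. Lemma 3.6 shows that each sign change uses up mass about $1/(2n)$.

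**Lemma 3.5.** *Let $G$ be a step function that satisfies (1), with $0<\gamma\le|G|\le1$. Away from its jumps,*
$$\sigma(\theta)=k\theta/\pi+\mu(\theta)+e(\theta),$$
*where $\mu$ is non-decreasing, $0\le\mu\le\sigma(\pi)-k$, and $\langle|e|\rangle\le\frac12(3+\ln(1/\gamma))$.*

*Proof.* By (1), the sine series of $G$ has the form $\sum_{l>k}b_l\sin l\theta$. On the unit disc, put $F(\zeta)=\sum_{l>k}b_l\zeta^l$. We take norms with respect to the uniform probability measure on the circle. Parseval's identity gives $\|F\|_2\le\sqrt2$.

Extend $G$ by zero outside $(0,\pi)$, and let $J_j\ne0$ be its jumps, at the points $\vartheta_j\in[0,\pi]$. Integration by parts gives $b_l=\frac{2}{\pi l}\sum_jJ_j\cos l\vartheta_j$ for all $l\ge1$. Hence
$$F(\zeta)=-\frac1\pi\sum_jJ_j\big[\log(1-\zeta e^{i\vartheta_j})+\log(1-\zeta e^{-i\vartheta_j})\big].$$
Near a point $e^{\pm i\vartheta_j}$, we have $|F|\to\infty$ and $F/|F|\to\operatorname{sign}J_j$. At every other point of the circle, $F$ is continuous and $|F|\ge\gamma$, because $\operatorname{Im}F(e^{\pm i\theta})=\pm G(\theta)$. So $F$ has finitely many zeros in the disc, and $F/|F|$ extends continuously to the circle.

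Since $F$ has real coefficients, we can write
$$F(\zeta)=\pm\,\zeta^{k+1}B(\zeta)\,e^{h(\zeta)}.$$
Here $B$ is a finite Blaschke product with real coefficients and $B(1)=1$, and $h$ is analytic and real on $(-1,1)$. By the previous paragraph, $\operatorname{Im}h$ is continuous on the closed disc. Thus $v(\theta)=\operatorname{Im}h(e^{i\theta})$ is continuous, and $v(0)=v(\pi)=0$.

Near the circle, $|\operatorname{Re}h|$ is at most $|F|$ plus a constant, so $h$ lies in the Hardy space $H^2$. On the circle, $\operatorname{Re}h=\ln|F|$, which is at most $\ln(1/\gamma)+|F|$ in absolute value. As $h(0)$ is real, Parseval's identity gives
$$\|v\|_2\le\|\operatorname{Re}h\|_2\le\ln(1/\gamma)+\sqrt2.\tag{4}$$

Let $\beta(\theta)$ be the continuous argument of $B(e^{i\theta})$ with $\beta(0)=0$. It is non-decreasing. The continuous function
$$\phi(\theta)=(k+1)\theta+\beta(\theta)+v(\theta)$$
satisfies $\sin\phi=\pm G/|F|$ away from the jumps, with a fixed sign. So $N=\lfloor\phi/\pi\rfloor$ is constant between jumps. At a jump, $N$ changes by $\pm1$ if $G$ changes sign, and is unchanged otherwise. It follows that
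$$\mu=\sigma-N+\beta/\pi$$
is non-decreasing. From $\phi(0)=0$ we get $N(0^+)\le0$, so $\mu\ge0$. From $\phi(\pi)=(k+1)\pi+\beta(\pi)$ we get $N(\pi^-)\ge k+\beta(\pi)/\pi$, so $\mu\le\sigma(\pi)-k$.

Finally,
$$e=\sigma-k\theta/\pi-\mu=v/\pi+\theta/\pi-(\phi/\pi-N),$$
so $|e|\le1+|v|/\pi$. By Cauchy–Schwarz, $\langle|v|\rangle/\pi\le\|v\|_2/(2\sqrt2)$. Combining this with (4) proves the lemma. ∎

**Lemma 3.6.** *Let $f$ be normalized. Then $m^{-2}\le|G|\le1$ and $\sigma(\pi)\le2n-1$. Moreover, let $\hat r$ be a non-decreasing function that lies between $r_A$ and $r_D$, extended by $\hat r(0)=0$ and $\hat r(\pi)=1$. For $0\le\theta<\theta'\le\pi$,*
$$\hat r(\theta')-\hat r(\theta)\ge\frac{\sigma(\theta')-\sigma(\theta)-3}{2n}.\tag{5}$$

*Proof.* Every value of $G$ has the form $i/n-j/m$. By coprimality this is non-zero for a proper set, so $|G|\ge1/(nm)$.

Suppose that $G$ changes from positive to negative at $\vartheta$, and put $x=r_A(\vartheta^-)$. This is a multiple of $1/n$, and
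$$r_D(\vartheta^-)<x\le r_A(\vartheta^+)<r_D(\vartheta^+).$$
So $0<x<1$. Both rates are at most $x$ before $\vartheta$, and at least $x$ after it. At the next such change $\vartheta'$, we have $r_A(\vartheta'^-)>r_D(\vartheta'^-)>x$. Thus successive values of $x$ increase by at least $1/n$.

There are therefore at most $n-1$ such changes, and at most $2n-1$ sign changes in all. If $q$ such changes lie in $(\theta,\theta')$, then $\hat r(\theta')-\hat r(\theta)\ge(q-1)/n$ and $\sigma(\theta')-\sigma(\theta)\le2q+1$. This gives (5). ∎

The claim for $k\ge2n$ follows from Lemmas 3.2(a) and 3.6. Now let $k<2n$. For every normalized $k$-fair classifier, Lemma 3.5 applies with $\gamma=m^{-2}$, and so
$$\frac{3+\langle|e|\rangle}{2n}\le\Delta.\tag{6}$$

*Construction.* Let $(i,j)$ denote the set consisting of the top $i$ cells of $A$ and the top $j$ cells of $D$. With $j_i=\lfloor im/n\rfloor$, consider the $2n$ sets
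$$(0,1),\ (1,j_1),\ (1,j_1+1),\ \dots,\ (n-1,j_{n-1}),\ (n-1,j_{n-1}+1),\ (n,m-1).$$
They are nested because $m>n$, and their leads alternate in sign by coprimality. In both groups, the mass of the $l$-th set is within $1/n$ of $l/(2n)$.

Given $r$, put $l_0=\max\{1,\lceil2nr\rceil\}$. Then $l_0\le2n-k$ and $|l_0-2nr|\le1$. Apply (2) to the sets numbered $l_0,\dots,l_0+k$. The resulting classifier is normalized and $k$-fair, and $S_\theta$ is the set numbered $l_0+\sigma(\theta)$. Since $\sigma(\pi)=k$, Lemma 3.5 gives $\mu=0$. Hence
$$|r_z(\theta)-r-M\theta/\pi|\le\frac{3+|e(\theta)|}{2n}.$$
The average of the left side is the $L^1$ distance in (a), so (6) proves (a). The loss of this classifier is within $\Delta$ of $\Lambda_M(r)$. Since constant classifiers are also $k$-fair, the upper bound in (b) follows.

*Lower bound.* Every $k$-fair classifier is a convex combination of the constants $0$ and $1$ and a normalized $k$-fair classifier. So it suffices to prove $\mathcal L(f)\ge\min_r\Lambda_M(r)-\Delta$ for normalized $f$.

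Let $r^*$ minimize $\Lambda$ on $[0,1]$. By the sum rule for subgradients, there is a $\lambda$ such that $r^*$ minimizes both $\Lambda_A(r)-\lambda r$ and $\Lambda_D(r)+\lambda r$ on $[0,1]$. Let $\hat r(\theta)$ be the median of $r_A(\theta)$, $r_D(\theta)$ and $r^*$. It is non-decreasing, and it lies between any two of these three numbers.

Among sets of a given mass in a group, accepting the highest scores gives the least error. Also, $\langle r_A-r_D\rangle=0$ by (1). Therefore
$$\mathcal L(f)\ge\big\langle\Lambda_A(r_A)-\lambda r_A+\Lambda_D(r_D)+\lambda r_D\big\rangle\ge\langle\Lambda(\hat r)\rangle.\tag{7}$$

Put $y=\hat r-\sigma/(2n)$ and $\bar y(\theta)=\min\{y(\pi),\ \sup_{0\le\theta'\le\theta}y(\theta')\}$. Then $\bar y$ is non-decreasing and takes values in $[0,1-\sigma(\pi)/(2n)]$. By (5), it is within $3/(2n)$ of $y$. By Lemma 3.5, the function $\rho=\bar y+\mu/(2n)$ is non-decreasing, takes values in $[0,1-M]$, and satisfies
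$$|\hat r(\theta)-\rho(\theta)-M\theta/\pi|\le\frac{3+|e(\theta)|}{2n}.$$
Together with (6) and (7), this gives $\mathcal L(f)\ge\langle\Lambda(\rho(\theta)+M\theta/\pi)\rangle-\Delta$.

It remains to replace $\rho$ by a constant. For each $\theta$, consider the closed interval with endpoints $\rho(\theta)$ and $r^*-M\theta/\pi$. One endpoint is non-decreasing in $\theta$ and the other is decreasing, so any two of these intervals meet. Each of them also meets $[0,1-M]$. By Helly's theorem on the line, they have a common point $\rho_0\in[0,1-M]$.

For every $\theta$, the number $\rho_0+M\theta/\pi$ then lies between $\rho(\theta)+M\theta/\pi$ and the minimizer $r^*$. Convexity of $\Lambda$ gives $\mathcal L(f)\ge\Lambda_M(\rho_0)-\Delta$, as required. ∎

#### 3.2.1 Finding the Worst-Case Cost

**Corollary 3.7.** *Let $\xi=0.7390\ldots$ be the solution of $\cos\xi=\xi$. Among populations with coprime group sizes $n<m$, the largest cost of the optimal $k$-fair classifier is*
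$$\Big(\frac14-\frac{\xi}{2\pi}\Big)\frac kn+O\Big(\frac{\ln m}{n}\Big)\quad\text{if }k<2n,\qquad\qquad\frac12-O\Big(\frac1n\Big)\quad\text{if }k\ge2n.$$

*Proof.* We always have $\Lambda(r)-\Lambda(r^*)\le|r-r^*|$. Conversely, given $r^*\in[0,1]$, give score $1$ to $\lfloor r^*n\rfloor$ cells of $A$ and $\lfloor r^*m\rfloor$ cells of $D$, and score $0$ to the rest. Then $\Lambda(r)$ is within $1/n$ of $|r-r^*|$. So it suffices to consider $\Lambda(r)=|r-r^*|$, and by symmetry we may take $r^*\le1/2$.

For $k\ge2n$, the best constant classifier costs $r^*$, which is largest at $r^*=1/2$. For $k<2n$, put $x=\pi r^*/M$. Direct integration gives $\langle|\theta-a|\rangle=\pi/2-\sin a$ for $a\in[0,\pi]$. Hence (3) equals
$$\frac M\pi\min\Big\{x,\ \frac\pi2-\sin\big(\min\{x,\pi/2\}\big)\Big\}.$$
This is largest when $x=\pi/2-\sin x$, that is, when $x=\pi/2-\xi$. ∎

For large groups of comparable size, the worst-case cost thus rises linearly to about $0.265$ at $k=2n-1$. One further draw raises it to about $1/2$.

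## 4 Optimal $k$-Fair Representation

We now return to arbitrary masses, any number of groups and all three fairness notions. We answer Problem 2.5 in the worst case, up to constant factors.

### 4.1 Constructing a $k$-Fair Representation

**Theorem 3.** *Let $k\ge1$ and $0\le\delta<1$. Put $d=\min\{k,\lceil\sqrt{2k\ln(4k/\delta)}\,\rceil\}$, with $d=k$ if $\delta=0$. For each of DP, PE and EO, there is a $(k,\delta)$-fair representation whose cost is at most $48d\varepsilon$ for every cost-sensitive loss simultaneously. Each cell has at most two possible outputs.*

*Proof.* We first show that small prescribed masses can be positioned so that their first $d$ cosine moments vanish.

**Lemma 4.1.** *Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of length at most $\eta=1/(12d)$. There are $v_1,\dots,v_N\in[0,1]$, with $v_1=0$ and $v_N=1$, such that*
$$\sum_i|I_i|\cos(\pi lv_i)=0\qquad(l=1,\dots,d).$$

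*Proof.* For $a\in\mathbb R^d$, let $p(u)=\sum_{l=1}^da_l\cos\pi lu$, and define the norm $\|a\|=\int_0^1|p'|$. Bernstein's inequality in $L^1$ gives $\int_0^1|p''|\le\pi d\,\|a\|$.

Pick a point $u_i$ in the closure of each $I_i$, with $u_1=0$ and $u_N=1$. For a small constant $\kappa>0$, move these points along the flow
$$\dot u=\frac{p'(u)}{\sqrt{p'(u)^2+\kappa^2}}.$$
The flow fixes $0$ and $1$, preserves order, has speed at most $1$, and depends continuously on $a$. Along it, $p$ increases at rate at least $|p'|-\kappa$.

For $u\in I_i$, let $\Phi_s(u)$ be the position of $u_i$ at time $s$. Then $\Phi_s$ is non-decreasing and moves each point by at most $\eta+s$. By monotonicity, the segments from $u$ to $\Phi_s(u)$ cross any given point in only one direction. So the set of $u$ whose segment crosses that point has measure at most $\eta+s$. Hence every Lipschitz function $\psi$ satisfies
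$$\int_0^1|\psi\circ\Phi_s-\psi|\le(\eta+s)\int_0^1|\psi'| .$$

Let $\|a\|=1$ and $\tau=1/(\pi d)-\eta$. We apply this inequality to $\psi=p$ at time $0$, recalling that $\int_0^1p=0$, and to $\psi=|p'|$ at later times. This gives
$$\int_0^1p\circ\Phi_\tau\ \ge\ -\eta+\int_0^\tau\big(1-\pi d(\eta+s)-\kappa\big)\,ds\ =\ \frac{(1-\pi/12)^2-\pi/6}{2\pi d}-\kappa\tau .$$
The right side is positive for small $\kappa$.

Define the continuous map $\Psi(a)=\big(\int_0^1\cos(\pi l\,\Phi_\tau(u))\,du\big)_{l=1}^d$. We have shown that $a\cdot\Psi(a)>0$ whenever $\|a\|=1$. By Brouwer's theorem, $\Psi$ has a zero. At that zero, take $v_i$ to be the position of $u_i$ at time $\tau$. ∎

*Construction.* Let $W=\lfloor1/(12d\varepsilon)\rfloor$. If $W=0$, then $48d\varepsilon>1$ and a constant representation suffices. Otherwise $1/W\le24d\varepsilon$.

Divide the quantile range into the windows $[\frac{b-1}{W},\frac bW]$ for $b=1,\dots,W$. The cells of a group cut each window into pieces. After we rescale the window to $[0,1]$, these pieces have length at most $W\varepsilon\le1/(12d)$. Apply Lemma 4.1 to each group and each window. The representation $R$ takes values in $\{0,\dots,W\}$ and is defined as follows.

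- A cell whose interval contains a point $b/W$ outputs $b$. There is at most one such point, since $\varepsilon<1/W$.
- Any other cell is a piece $I_i$ of some window $b$. It outputs $b$ with probability $\sin^2(\pi v_i/2)$, and $b-1$ otherwise.

Since $v_1=0$ and $v_N=1$, the second rule also describes the first and last pieces of each window.

*Fairness.* Fix an event $E$. Let $H_b(v)$ be its probability when each of the $k$ draws independently equals $b$ with probability $t=\sin^2(\pi v/2)$, and $b-1$ otherwise. Then
$$H_b(v)=\sum_{j=0}^kc_j\binom kjt^j(1-t)^{k-j}=\sum_{l=0}^ka_{b,l}\cos\pi lv,\qquad 0\le c_j\le1,$$
and these coefficients do not depend on the group. For complex $\zeta$, we have the identity
$$|\sin^2(\zeta/2)|+|\cos^2(\zeta/2)|=\cosh(\operatorname{Im}\zeta).\tag{8}$$
So $|H_b|\le\cosh^ky\le e^{ky^2/2}$ on the lines $|\operatorname{Im}(\pi v)|=y$. Shifting the contour of the Fourier integral to $y=l/k$ gives $|a_{b,l}|\le2e^{-l^2/(2k)}$.

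Now $Q_z(E)$ is the average over $b$ of $\sum_i|I_i|H_b(v_i)$, where the sum is over the pieces of group $z$ in window $b$. By Lemma 4.1, this sum differs from $a_{b,0}$ by at most $\sum_{d<l\le k}|a_{b,l}|$. That bound is zero if $d=k$, and at most $2ke^{-d^2/(2k)}\le\delta/2$ otherwise. Hence $R$ is $(k,\delta)$-fair.

*Accuracy.* For $1\le b\le W$, let $f_b$ be the classifier that accepts when $R<b$. By construction,
$$T_{(b-1)/W}\le f_b\le T_{b/W}\quad\text{on every cell}.$$
Fix a cost-sensitive loss, and let $T_r$ be an optimal fair classifier for it.

For DP, choose a window $b$ that contains $r$. Both $f_b$ and $T_r$ lie between $T_{(b-1)/W}$ and $T_{b/W}$, so their losses differ by at most $1/W$.

For PE, choose the least $b$ with $(b-1)/W\ge r$, and use the constant $1$ if $b=W+1$. This classifier is at least $T_r$ on every cell, so it adds no false negatives. Its false positive rate is at most $r+2/W$.

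For EO, choose the largest $b$ with $b/W\le r$, and use the constant $0$ if $b=0$. This classifier adds no false positives, and its true positive rate is at least $r-2/W$.

In each case the cost is at most $2/W\le48d\varepsilon$. ∎

### 4.2 A Matching Lower Bound

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. For each of DP, PE and EO and each even $n\ge1024$, there is a two-group distribution with $\varepsilon=1/n$ on which, for all $k\ge1$ and $0\le\delta\le\varepsilon^4$, every $(k,\delta)$-fair classifier or representation has cost at least*
$$c_0\min\big\{1,\ \varepsilon k,\ \varepsilon\sqrt{k\ln(1/\delta)}\big\}-C_0\,\varepsilon .$$

*Proof.* It suffices to treat classifiers. We first need an approximate form of Observation 2.2.

**Lemma 4.2.** *Let $f$ be $(k,\delta)$-fair, and let $q$ be a polynomial of degree at most $d\le k$ with $|q|\le1$ on $[0,1]$. Then*
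$$|\mathbb E_Aq(f)-\mathbb E_Dq(f)|\le2(k+1)e^{d^2/k}\,\delta .$$

*Proof.* Write $q(t)=\sum_ja_j\binom kjt^j(1-t)^{k-j}$. Then $\mathbb E_zq(f)$ is the expectation of $a_j$, where $j$ is the number of acceptances among the $k$ draws. So it suffices to show that $|a_j|\le(k+1)e^{d^2/k}$. This is clear for $a_0=q(0)$ and $a_k=q(1)$.

For complex $\omega\ne-1$, write $t=\omega/(1+\omega)=\sin^2(\zeta/2)$ and $y=|\operatorname{Im}\zeta|$. As a function of $\zeta$, $q(t)$ is a trigonometric polynomial of degree at most $d$ that is bounded by $1$ on the real line. Hence $|q(t)|\le e^{dy}$. By (8), $1+|\omega|=|1+\omega|\cosh y$. Therefore
$$\Big|\sum_ja_j\binom kj\omega^j\Big|=|1+\omega|^k|q(t)|\le(1+|\omega|)^k\frac{e^{dy}}{\cosh^ky}\le(1+|\omega|)^ke^{d^2/k}.$$
The last step uses, for $x=d/k\in[0,1]$,
$$\sup_y\,(xy-\ln\cosh y)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)\le x^2 .$$

For $0<j<k$, Cauchy's estimate on the circle $|\omega|=j/(k-j)$ now gives $|a_j|\le e^{d^2/k}/\Pr[\mathrm{Bin}(k,j/k)=j]$. This probability is at least $1/(k+1)$, since $j$ is the mode. ∎

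*The distribution.* Take two equally likely groups. Let $A$ have $n$ cells of mass $1/n$, and let $D$ have $n+1$ cells of mass $1/(n+1)$. In each group, $n/2$ cells have score $2/3$ and the others have score $1/3$. Under each notion, every cell then has probability $\Theta(1/n)$.

Let $f^*$ accept exactly the cells of score $2/3$, and put $K(f)=\sum_c|f(c)-f^*(c)|$. Then $\mathcal L(f)-\mathcal L(f^*)=\Theta(K(f)/n)$. The fair classifier $T_{1/2}$ has $K=1/2$.

Let $f$ be $(k,\delta)$-fair. We may assume $k\le n^2$, since lowering a larger $k$ to $n^2$ preserves fairness and does not change the claimed bound. Put
$$d=\Big\lfloor\min\Big\{k,\sqrt{\tfrac18k\ln(1/\delta)}\Big\}\Big\rfloor\ge1 .$$
It suffices to show that $K(f)>n/24$ or $K(f)=\Omega(d)$. So suppose that $K(f)\le n/24$.

*Steps distinguish the groups.* Fix $t\in[1/3,2/3]$, and let $\{f>t\}$ contain $i$ cells of $A$ and $j$ cells of $D$. Then $|j-n/2|\le3K(f)\le n/8$, so $j/(n+1)\in[1/4,3/4]$. Hence
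$$\Big|\frac in-\frac j{n+1}\Big|=\frac1n\Big|i-j+\frac j{n+1}\Big|\ge\frac1{4n}.$$

*Polynomials do not.* Let $q$ have degree at most $d$, with $|q|\le1$ on $[0,1]$. By Lemma 4.2, the group means of $q(f)$ differ by at most $2(n^2+1)\delta^{7/8}\le4n^{-3/2}\le1/(8n)$. Since all masses are at most $1/n$, the last two estimates give
$$\sum_c\big|q(f(c))-\mathbf 1[f(c)>t]\big|\ge\frac18.\tag{9}$$

*Approximating the step.* Let $h$ be the largest odd integer with $4h-3\le d$, so that $h\ge d/8$. The function
$$p(x)=\Big(\frac{\sin(h\arcsin x)}{x}\Big)^4$$
is a polynomial of degree $4h-4$. It satisfies $0\le p(x)\le x^{-4}$ on $[-1,1]$, and $p(x)\ge(2h/\pi)^4$ for $|x|\le1/(3h)$. Define
$$q_t(s)=\int_0^sp(u-t)\,du\ \Big/\int_0^1p(u-t)\,du .$$
This polynomial has degree at most $d$ and maps $[0,1]$ to $[0,1]$. Its denominator is $\Omega(h^3)$.

The error $|q_t(s)-\mathbf 1[s>t]|$ is therefore $O(\min\{1,(h|s-t|)^{-3}\})$ for all $s\in[0,1]$. For $s\notin[1/6,5/6]$, it is also $O(\min\{s,1-s\}/h^3)$. In either case, its average over $t\in[1/3,2/3]$ is $O(\min\{s,1-s\}/h)$.

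Now take $q=q_t$ in (9) and average over $t$. Since $\sum_c\min\{f(c),1-f(c)\}\le K(f)$, we obtain $1/8\le O(K(f)/h)$. Thus $K(f)=\Omega(d)$. ∎

**Corollary 4.3.** *Let $k$ and $1/\varepsilon$ exceed a suitable absolute constant, and let $0\le\delta\le\varepsilon^4$. For each of DP, PE and EO, the worst-case cost of the best $(k,\delta)$-fair representation, over distributions whose cell masses are at most $\varepsilon$, is*
$$\Theta\Big(\min\big\{1,\ \varepsilon k,\ \varepsilon\sqrt{k\ln(1/\delta)}\big\}\Big).$$

*Proof.* If $k>\varepsilon^{-2}$, the upper bound is trivial. Otherwise $\ln(4k/\delta)=O(\ln(1/\delta))$, and Theorem 3 gives it.

For the lower bound, use the distribution of Theorem 4 with $n$ the least even integer that is at least $1/\varepsilon$. Then $\delta\le2n^{-4}$ for large $n$. This changes the estimate $4n^{-3/2}$ in that proof by a factor of at most $2$, so the proof applies unchanged for $n\ge4096$. The term $C_0\varepsilon$ is absorbed once $k$ and $1/\varepsilon$ are large enough. ∎

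**Remark 4.4.** Some restriction on $\delta$ is necessary. Rounding $T_r$ down to a cell boundary in each group gives a deterministic classifier that is $(k,\varepsilon)$-fair for every $k$. Under DP, this rounding increases the loss by at most $\varepsilon$.

## 5 Conclusion and Future Work

We studied how the benefit of randomization for fairness decays when a classifier or representation is drawn repeatedly. For two groups, we characterized exactly how many draws a non-constant classifier can withstand. On populations with coprime group sizes, we showed that cosine thresholds take the place of mass thresholds. For DP, EO and PE and any number of groups, we determined the worst-case cost of repetition up to constant factors.

Several questions remain open. Our representation is obtained from a fixed-point argument, and we do not give a polynomial-time algorithm for it. We do not know the sharp constant for unequal masses or for more than two groups, or the cost in the range $\varepsilon^4<\delta<\varepsilon$. It would also be interesting to know how much accuracy can be recovered by a user who pools all $k$ draws.

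## References

[1] A. Agarwal, M. Dudík, and Z. S. Wu. Fair regression: Quantitative definitions and reduction-based algorithms. *ICML*, 2019.

[2] S. Agarwal and A. Deshpande. On the power of randomization in fair classification and representation. *FAccT*, 2022. arXiv:2406.03142.

[3] A. Aswani and M. Olfat. Optimization hierarchy for fair statistical decision problems. *Annals of Statistics* 50, 2022.

[4] A. Bondarenko, D. Radchenko, and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics* 178, 2013.

[5] A. Bower, S. N. Kitchen, L. Niss, M. J. Strauss, A. Vargas, and S. Venkatasubramanian. Fair pipelines. *FAT/ML*, 2017.

[6] A. Cotter, M. Gupta, and H. Narasimhan. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

[7] C. Dwork and C. Ilvento. Fairness under composition. *ITCS*, 2019. arXiv:1806.06122.

[8] M. Ehler, U. Etayo, B. Gariboldi, G. Gigante, and T. Peter. Asymptotically optimal cubature formulas on manifolds for prefixed weights. arXiv:1810.01106.

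[9] A. Eremenko and D. Novikov. Oscillation of Fourier integrals with a spectral gap. *Journal de Mathématiques Pures et Appliquées* 83, 2004.

[10] Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.

[11] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[12] K. He, F. Sandomirskiy, and O. Tamuz. Private private information. *EC*, 2022.

[13] B. F. Logan. *Properties of High-Pass Signals*. PhD thesis, Columbia University, 1965.

[14] P. Strack and K. H. Yang. Privacy-preserving signals. *Econometrica* 92, 2024.

[15] S. Tabachnikov. Converse Sturm–Hurwitz–Kellogg theorem and related results. *Journal of Fixed Point Theory and Applications* 3, 2008.

[16] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019. arXiv:1902.04553.

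[17] R. Xian, L. Yin, and H. Zhao. Fair and optimal classification via post-processing. *ICML*, 2023.

[18] X. Zeng, E. Dobriban, and G. Cheng. Bayes-optimal classifiers under group fairness. arXiv:2202.09724.
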